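# Transversality in Concave Stochastic Economies: Ridgeless Kernel Regression Can Fail Where Early-Stopped Training Succeeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the inductive bias of a learning algorithm can replace the transversality condition in an economy with shocks. We study discrete-time planning problems with finitely many shock values and smooth, strongly concave payoffs that obey a growth condition. Decisions are functions of the shock history, and the Euler equations are imposed up to a date $T$ with no terminal condition. We first show that minimum-norm selection can fail. For every kernel in a class that includes Matérn and ReLU tangent kernels, there are economies in which the ridgeless solution is a bubble whose *initial* decision diverges exponentially in $T$. We then show that training succeeds. For every economy in the class and every bounded universal kernel, $N$ gradient steps from zero on the discounted Euler loss converge to the optimal plan whenever $N\to\infty$ and $N\beta^T\to0$, where $\beta$ is the discount factor. Stochastic gradient descent on wide two-layer ReLU networks also finds the optimal plan, at polynomial cost with a model-dependent exponent.

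## 1 Introduction

Machine learning solvers for dynamic economic models usually fit first-order conditions and omit transversality. The fitted equations typically have a continuum of solutions, only one of which is optimal.

Ebrahimi Kahou, Perla, and Pleiss (2024), henceforth EPP, explain the success of this practice by a minimum-norm principle. Paths that violate transversality explode, so an algorithm that prefers small norms should avoid them. EPP develop the idea for deterministic models in continuous time. They name stochastic models as a next step, and the first version of their paper asks whether the implicit bias of unregularized networks has the same effect.

We show that, with shocks, minimizing a norm and training by gradient descent can give opposite answers. A norm measures both the size of a plan and how intricately it depends on the shocks. A planner who overaccumulates can make the shocks almost irrelevant, and the saving in complexity can outweigh the explosion. An exact interpolant is forced into this trade. Training for a subexponential number of steps is not.

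*Related Work.* Residual-based solvers were developed by Maliar, Maliar, and Winant (2021) and Azinovic, Gaegauf, and Scheidegger (2022). Azinovic-Yang and Žemlička (2025) use shock histories as inputs, as we do. Ebrahimi Kahou et al. (2024) give numerical evidence that trained networks respect transversality.

The closest theoretical result is due to Scheidegger and Surbek (2026). They prove that, in concave stochastic problems, an exact solution of the first-order conditions is optimal if its stocks and shadow values stay bounded. They also exhibit trained networks that overaccumulate despite very small residuals. Their theorem certifies a given solution, but does not say which solution an algorithm finds.

Convergence theory for minimum-norm collocation assumes that a solution lies in the kernel's space (Batlle et al., 2023; Bacchetta, Ehring, and Haasdonk, 2026). Global convergence of training is known for a class of nonlinear PDEs (Sirignano, Spiliopoulos, and Cohen, 2026) and, through a Polyak–Łojasiewicz inequality, for Bellman residuals (Kang, Yoganarasimhan, and Jain, 2025). The classical theory of early stopping for nonlinear equations is local (Hanke, Neubauer, and Scherzer, 1995). Our main consistency theorem concerns underdetermined equations. It needs no accurate initial guess, no eigenvalue bound on the kernel, and no assumption that the optimal plan lies in the kernel's space.

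*Contributions.* For the economies of Assumption 1, we prove the following.

- **Minimum norm can select a bubble.** For every regular kernel (Definition 1) and equally likely shocks, there are sufficiently patient economies in which ridgeless regression diverges at date zero. Within the family we construct, inconsistency is topologically generic (Theorem 4).
- **Early-stopped training enforces transversality.** With any bounded universal kernel, gradient descent on the discounted loss finds the optimal plan in a number of steps independent of $T$. It stays accurate for exponentially many steps (Theorem 5).
- **Without shocks, no stopping rule is needed.** With a regular kernel, the limit of gradient descent on the undiscounted loss is consistent (Theorem 7).
- **Neural networks.** Stochastic gradient descent on simulated histories trains wide two-layer ReLU networks to the optimal plan at polynomial cost, with no penalty or terminal condition (Theorem 8).

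*Structure.* Section 2 describes the economies. Section 3 defines the algorithms and states the two main theorems. Section 4 gives applications, and Section 5 concludes. Proofs are in the appendices.

## 2 Setup

*Problem class.* Shocks $\xi_1,\xi_2,\dots$ are i.i.d. on $\{1,\dots,n\}$, and every value has positive probability. A history $h=(\xi_1,\dots,\xi_t)$ has date $t$, with the empty history at date $0$. The exogenous state $z_t$ is any function of the history.

A *plan* $x$ assigns a vector $x(h)\in\mathbb R^M$ to each history, and $x_t$ denotes its random value at date $t$. Given $x_{-1}$, the planner maximizes
$$\mathbb E\sum_{t\ge0}\beta^tU(x_{t-1},x_t,z_t),\qquad 0<\beta<1 .$$
We normalize $U(0,0,z)=0$ and write $U_1,U_2$ for the partial gradients. With co-state $\mu_t=-U_2(x_{t-1},x_t,z_t)$, the Euler equations and the transversality condition are
$$R_t(x):=\mu_t-\beta\,\mathbb E_tU_1(x_t,x_{t+1},z_{t+1})=0,\tag{1}$$
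$$\lim_{t\to\infty}\beta^t\,\mathbb E[\mu_t\cdot x_t]=0.\tag{2}$$

We measure plans and residuals by
$$\|x\|^2=(1-\beta)\sum_{t\ge0}\beta^t\,\mathbb E|x_t|^2 ,$$
and call the resulting Hilbert space $L^2$. The seminorm $\|x\|_T$ keeps only the dates $t\le T$. The projection $\Pi_t$ keeps only date $t$, and $\|x\|_\infty=\sup_h|x(h)|$.

### 2.1 Assumptions for a Unique Solution

**Assumption 1.** There are positive constants $m,\Lambda,\Lambda',\Gamma$ such that, for every $z$, the function $v\mapsto U(v,z)$ on $\mathbb R^{2M}$ is twice differentiable and satisfies:

- $mI\preceq-\nabla^2U\preceq\Lambda I$;
- $\nabla^2U$ is $\Lambda'$-Lipschitz in operator norm;
- $|\nabla U(v,z)-\nabla^2U(v,z)v|\le\Gamma$ for all $v$.

The last condition restricts only behavior at infinity. It holds when $U$ is quadratic outside a compact set, with bounds uniform in $z$. Section 4.1 shows how to bring standard models into this form. We assume no steady state, turnpike, or ergodic property.

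Throughout, set
$$\kappa=\frac\Lambda m,\qquad q=\frac{\Lambda-m}{\Lambda+m},\qquad \vartheta=\max\{q,\sqrt\beta\}<1,\qquad \Gamma_0=2\Gamma+\Lambda|x_{-1}|,$$
$$c_t=\frac{\Gamma_0}{m}\Big(t+\frac1{1-\vartheta}\Big)\vartheta^t,\qquad \tau_T=\sum_{t>T}c_t=O(T\vartheta^T).$$
The *model constants* are $m,\Lambda,\Lambda',\Gamma_0,\beta$ and the law of the shock. The dimension $M$ is not among them, although they may themselves vary with $M$.

### 2.2 Explosive Non-Solutions

If the cross derivative $U_{12}$ is a constant invertible matrix, every choice of $x_0$ extends to a solution of (1). A small residual therefore proves nothing by itself. The next lemma, in the spirit of Santos (2000), says what else is needed.

**Lemma 1 (Error Bound).** *Under Assumption 1 there is a unique optimal plan $x^*$. It is the only solution of (1) in $L^2$, and it satisfies (2). For every bounded plan $x$ and every $T$,*
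$$\|x-x^*\|\le\frac{\|R(x)\|_T}{m}+3\kappa\big(\beta^{T/2}\|x\|_\infty+\tau_T\big).\tag{3}$$

*Proof.* See Appendix A.

### 2.3 Key Insight

By (3), an algorithm succeeds if it makes the residual small while the plan is still much smaller than $\beta^{-T/2}$. The obstacle is that the squared residual is nonconvex. Moreover, the kernel matrix on $n^T$ histories can be exponentially ill-conditioned, so the usual convergence arguments give bounds that are too weak.

We use a different property. Whatever the current plan and horizon, the linearized Euler equations have a solution in one fixed compact set,
$$\mathcal K=\{v:\ \|\Pi_tv\|\le c_t\ \text{for all }t\}.$$

**Lemma 2 (Linearized Solutions).** *Under Assumption 1, $\mathcal K$ is compact in $L^2$ and contains $x^*$. For every plan $x$ and every $T$, there is $x^\sharp\in\mathcal K$ such that*
$$DR(x)(x-x^\sharp)=R(x)\quad\text{at all dates }t\le T.\tag{4}$$

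*Proof.* See Appendix A.

A single ball in the kernel's space therefore approximates every $x^\sharp$ to a given accuracy. Until the loss is small, moving toward a suitable point of that ball reduces it.

## 3 Method

### 3.1 Kernel Method

Let $k$ be a positive semidefinite kernel on histories with $k(h,h)\le1$. Let $\mathcal H$ be the space of plans whose $M$ coordinates lie in its reproducing kernel Hilbert space, with squared norms summed over coordinates. Then $\|x\|\le\|x\|_\infty\le\|x\|_{\mathcal H}$. Write $\mathbf 1_h$ for the indicator of the history $h$, and $\mathbf 1_{[t]}$ for the indicator of date $t$.

**Definition 1.** The kernel is *universal* if $\mathcal H$ is dense in $L^2$. It is *regular*, with constant $A\ge1$, if
$$\|\mathbf 1_h\|_{\mathcal H}\le A^{t+1}\ \text{ for every history of date }t,\qquad\text{and}\qquad \|\mathbf 1_{[t]}\|_{\mathcal H}=e^{o(t)} .$$

Regular kernels are universal. They also represent deterministic paths cheaply, since
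$$D_T:=\sum_{t\le T+1}\|\mathbf 1_{[t]}\|_{\mathcal H}=e^{o(T)}.$$
For examples, encode a history by its date and a moving average of its shocks:
$$e(h)=\Big(\frac1{1+t},\ \sum_{j=0}^{t-1}\frac{\xi_{t-j}}{(n+1)^{j+1}}\Big)\in[0,1]^2 .\tag{5}$$

**Lemma 3 (Regular Kernels).** *Every unit-variance Matérn kernel in $e(h)$ is regular. So is the tangent kernel of the ReLU network in Section 4.3. In both cases one can take $A=\max\{C,(n+1)^\ell\}$, with $C$ and $\ell$ independent of $n$.*

*Proof.* See Appendix B.

*Ridgeless and Ridge Regression.* The counterpart of EPP's method in this setting is
$$\min_{x\in\mathcal H}\|x\|_{\mathcal H}\quad\text{subject to}\quad R_t(x)=0\ \text{ at every history of date }t\le T.\tag{6}$$
With the discounted loss $L(x)=\frac12\|R(x)\|_T^2$, its ridge version is
$$\min_{x\in\mathcal H}\ L(x)+\lambda\|x\|^2_{\mathcal H}.\tag{7}$$
We treat (6) as the case $\lambda=0$ of (7). Minimizers exist by weak compactness, provided in the case of (6) that the problem is feasible.

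*Gradient Descent.* Unregularized training is the iteration
$$x^{(0)}=0,\qquad x^{(j+1)}=x^{(j)}-\eta\,\nabla L(x^{(j)}),\qquad 0<\eta\le\frac1{36\Lambda^2+4\Lambda'\Gamma_0},\tag{8}$$
where the gradient is taken in $\mathcal H$. None of the three methods restricts $x_{T+1}$ except through the Euler equation at date $T$.

### 3.2 Transversality

Consider a planner who holds one stock, pays quadratic adjustment and holding costs, and receives a concave benefit scaled by a taste shock. Let $x_{-1}=0$ and
$$U(x,x',z)=-\tfrac12(x'-x)^2-\tfrac a2x'^2+f(z)\int_0^{x'}\psi(y)\,dy,\qquad \psi(y)=\big(1+\log(1+e^y)\big)^{-p}.\tag{9}$$
The marginal benefit $\psi$ is positive and decreasing, and behaves like $y^{-p}$ for large $y$. We set $a=(1-\beta)(1-\beta^2)/\beta$, so that the linear part of the Euler equation has roots $\beta$ and $\beta^{-2}$.

Fix any order of smoothness $r\ge1$ and let $d=24(r+1)$. The exogenous state is the stable autoregression
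$$z_t=(y_t,\dots,y_{t-d+1}),\qquad y_t=n^{-2}y_{t-d}+\xi_t\ \ (t\ge1),\qquad y_t=0\ \ (t\le0).\tag{10}$$
Let $\mathbb F$ be the set of functions $f:\mathbb R^d\to[\frac12,\frac32]$ with bounded continuous derivatives up to order $r$. It is complete in the $C^r$ norm. Every $f\in\mathbb F$ gives an economy satisfying Assumption 1, because $\psi'<0$ and $\psi,\psi',\psi''$ and $y\psi'(y)$ are bounded.

**Theorem 4 (Minimum Norm Can Select a Bubble).** *Let the shock take $n\ge2$ equally likely values, and let $k$ be any regular kernel, with constant $A$. Consider the economy (9)–(10) with*
$$p\ge20+10\log_nA,\qquad n^{-1/(96p)}\le\beta<1 .$$
*For a dense set of $f\in\mathbb F$ and all sufficiently large $T$, every solution $\hat x$ of (7) with $0\le\lambda\le n^{-2T}$ satisfies*
$$\hat x_0\ge\beta^{-T}.$$
*For a dense $G_\delta$ set of $f\in\mathbb F$, the same holds for infinitely many $T$. Along these horizons, ridgeless solutions satisfy $\beta^T\mathbb E[\hat\mu_T\hat x_T]\to\infty$.*

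*Proof.* See Appendix C.

The optimal decision $x_0^*$ is a finite number that does not depend on $T$. The error thus reaches the first date and becomes unbounded as the horizon lengthens. For the kernels of Lemma 3, $\log_nA$ is bounded in $n$, so the theorem covers any given $\beta\in(0,1)$ once $n$ is large enough. The process (10) does not depend on the kernel, which may therefore use $z_t$ as an input.

The mechanism is a comparison of two costs. At date $T$, an exact solution must reproduce $n^T$ tiny variations of $f$, each multiplied by $\psi(x_T)$. For the functions $f$ in the theorem, this requires an exponentially large norm unless $\psi(x_T)$ is very small. A nearly deterministic bubble makes $\psi(x_T)$ very small and costs little more than its height.

### 3.3 Consistency

For a universal kernel and $\varepsilon>0$, choose $B(\varepsilon)\ge1$ such that every element of $\mathcal K$ is within $L^2$ distance $\varepsilon/(2\Lambda)$ of some $w$ with $\|w\|_{\mathcal H}\le B(\varepsilon)$. Such a number exists because $\mathcal K$ is compact. It does not depend on $T$.

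**Theorem 5 (Training Enforces Transversality).** *Let Assumption 1 hold, let $k$ be universal, and let $0<\varepsilon<\Gamma_0$.*

*(i) For every $T$ and every*
$$N\ge\frac{4B(\varepsilon)^2\log(\Gamma_0/\varepsilon)}{\eta\,\varepsilon^2},$$
*the iterates (8) satisfy*
$$\|x^{(N)}-x^*\|\le\frac{2\varepsilon}m+3\kappa\Big(\Gamma_0\sqrt{\eta N\beta^T}+\tau_T\Big).\tag{11}$$
*In particular, for fixed $\eta$, $x^{(N)}\to x^*$ whenever $N\to\infty$ and $N\beta^T\to0$.*

*(ii) If $0<\lambda\le\varepsilon^2/B(\varepsilon)^2$, every solution of (7) satisfies (11) with $1/\lambda$ in place of $\eta N$. Ridge regression is therefore consistent whenever $\lambda\to0$ and $\beta^T/\lambda\to0$.*

*(iii) If $k$ is regular, one can take $B(\varepsilon)\le C\varepsilon^{-\gamma}$, where $C$ and $\gamma$ depend only on $A$ and the model constants.*

*Proof.* See Appendix D.

The norm in (11) covers the whole infinite horizon. For a regular kernel, accuracy $\varepsilon$ needs a horizon of order $\log(1/\varepsilon)$ and polynomially many steps.

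Theorems 4 and 5 apply to the same economies and the same kernels. There, training converges to the optimal plan while ridgeless regression diverges. The theorems also locate the failure on the scale of the penalty: $\lambda=1/T$ is consistent, and $\lambda=n^{-2T}$ is not.

## 4 Results

### 4.1 Stochastic Neoclassical Growth Model

Most models are strongly concave only on compact sets. This suffices when bounds on the solution are known. The construction below is a variant of standard convex extension arguments (Yan, 2014).

**Lemma 6 (Localization).** *Let $z$ take finitely many values. For each value, let $U(\cdot,z)$ be $C^3$ with negative definite Hessian on an open set containing a compact convex set $\mathcal C_z$. Then some payoff $\tilde U$ satisfies Assumption 1 and has $\nabla\tilde U=\nabla U$ on each $\mathcal C_z$. Any solution of (1) with $(x_{t-1},x_t)\in\mathcal C_{z_t}$ at all dates is the optimal plan for $\tilde U$.*

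*Proof.* See Appendix B.

In the growth model, $U=\log(zx^\alpha+(1-\delta)x-x')$ with $0<\alpha<1$, and productivity $z>0$ takes finitely many values. The Hessian is negative definite on the convex set where capital and consumption are positive. Suppose, as EPP do, that optimal capital and consumption stay between positive bounds. Then Theorem 5, and Theorem 8 below, recover the optimal plan when training uses $\tilde U$. The modification uses these bounds, but no steady state.

### 4.2 Deterministic Models

When $n=1$, a history is just a date. This is the discrete-time analogue of EPP's setting, and the usual loss weights all dates equally.

**Theorem 7 (Training to Interpolation).** *Let Assumption 1 hold with $n=1$, and let $k$ be regular. Run (8) on the loss $\frac1{2(T+1)}\sum_{t\le T}|R_t(x)|^2$. The iterates converge in $\mathcal H$ to a plan $x^{(\infty)}$ that solves (1) at all dates $t\le T$, and*
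$$\|x^{(\infty)}-x^*\|\le C\,D_T\,(T+1)\,\vartheta^T,$$
*where $C$ depends only on the model constants.*

*Proof.* See Appendix D.

The bound vanishes exponentially for every $\beta\in(0,1)$, whether or not the optimal path converges. The proof does not identify the limit with the minimum-norm solution.

### 4.3 Neural Networks

Let $\bar e(h)=(e(h),1)/\sqrt3$. Represent each coordinate of the plan by a network of even width $W$,
$$h\mapsto\frac1{\sqrt{8W}}\sum_{i=1}^W\alpha_i\max\{\omega_i\cdot\bar e(h),0\}.$$
For $i\le W/2$, initialize $\omega_i=\omega_{i+W/2}\sim N(0,I_3)$ independently, and set $\alpha_i=1=-\alpha_{i+W/2}$. The $M$ networks have separate parameters and share this initialization, at which the plan is zero. Both layers are trained, and the derivative of the ReLU at zero is taken to be zero.

Each step draws a date $t$ with probability $(1-\beta)\beta^t$ and does nothing if $t>T$. Otherwise it simulates a history of date $t$ and two independent next shocks. These give two realizations $\hat R,\hat R'$ of $\mu_t-\beta U_1(x_t,x_{t+1},z_{t+1})$. The parameters then take a gradient step of size $\eta$ on $\frac12\hat R\cdot\hat R'$, following the double-draw device of Maliar, Maliar, and Winant (2021).

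**Theorem 8 (Neural Networks).** *Under Assumption 1 there is a constant $C$, depending only on the model constants, with the following property. For all $\varepsilon,\zeta\in(0,\frac12)$, there are a step size $\eta$ and integers $W,N\le(\varepsilon\zeta)^{-C}$ such that, for every $T\ge C\log(1/(\varepsilon\zeta))$, a network drawn uniformly from the first $N$ iterates satisfies $\|x-x^*\|\le\varepsilon$ with probability at least $1-\zeta$.*

*Proof.* See Appendix E.

### 4.4 Future Directions

We do not determine what gradient descent selects in a stochastic economy if it is run forever at a fixed horizon. Theorem 4 is asymptotic and its constants are not optimized, so it does not measure the failure in calibrated models. Continuous shocks, inequality constraints, nonconcave payoffs, and policy functions that take the endogenous state as an input are outside our results.

## 5 Conclusion

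The minimum-norm principle does not extend to all strongly concave stochastic economies, because a bubble can be a simpler function of the shocks than the optimal plan. Omitting transversality can nevertheless be justified. Under Assumption 1 and for long horizons, gradient descent on discounted Euler residuals approaches the optimal plan long before it has had time to build a bubble.

## Appendix A: Proofs of Lemmas 1 and 2

*The linearized operator.* Let $S_t$ be symmetric matrices that depend on the date-$t$ history and satisfy $mI\preceq S_t\preceq\Lambda I$. With $v_{-1}=0$, define
$$(Jv)_t=[S_t(v_{t-1},v_t)]_2+\beta\,\mathbb E_t[S_{t+1}(v_t,v_{t+1})]_1 ,$$
where the subscripts select the two blocks of $M$ coordinates. Then
$$\langle w,Jv\rangle=(1-\beta)\sum_t\beta^t\,\mathbb E\big[(w_{t-1},w_t)\cdot S_t(v_{t-1},v_t)\big].$$
Hence $J$ is self-adjoint on $L^2$, with spectrum in $[(1+\beta)m,(1+\beta)\Lambda]$. The same holds for its compression $J_T$ to dates $t\le T$. We write $J_\infty=J$.

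Put $c=2/((1+\beta)(m+\Lambda))$. Then $\|I-cJ_T\|\le q$ and $J_T^{-1}=c\sum_{j\ge0}(I-cJ_T)^j$. The $j$-th term links only dates at distance at most $j$. As in Demko, Moss, and Smith (1984), this gives
$$\|\Pi_tJ_T^{-1}\Pi_s\|\le\frac{c\,q^{|t-s|}}{1-q}\le\frac{q^{|t-s|}}m .\tag{12}$$

The derivative $DR(x)$ is the operator $J$ with $S_t=-\nabla^2U(x_{t-1},x_t,z_t)$. By the last part of Assumption 1,
$$R(x)=Jx+g,\qquad\|g\|_\infty\le\Gamma_0,\tag{13}$$
where $g$ depends on $x$ and includes the contribution of $x_{-1}$. Averaging Hessians along a segment also gives $R(x)-R(x')=\bar J(x-x')$, with $\bar J$ of the same form as $J$.

*The optimal plan.* By these identities, $x\mapsto x-cR(x)$ is a contraction of $L^2$. So $R$ has a unique zero $x^*$ there. On $L^2$, the objective multiplied by $1-\beta$ is strongly concave with gradient $-R$. Outside $L^2$ it equals $-\infty$, because $U(v,z)\le\Gamma|v|-m|v|^2/2$. Thus $x^*$ is the unique optimum. Since $\beta^t\mathbb E|x_t^*|^2\to0$ and $\nabla U$ has linear growth, (2) holds.

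*Proof of Lemma 2.* Each $\Pi_t$ has finite rank and $\sum_tc_t<\infty$, so $\mathcal K$ is compact. Define $x^\sharp=-J_T^{-1}g$ at dates up to $T$, and $x^\sharp=0$ afterwards. Then (13) gives (4). By (12),
$$\|\Pi_tx^\sharp\|\le\frac{\Gamma_0}m\sum_{s\ge0}q^{|t-s|}\beta^{s/2}\le c_t .$$
Taking $x=x^*$ and $T=\infty$ gives $x^*=-J^{-1}g\in\mathcal K$. ∎

*Proof of (3).* Let $v=x-x^*$, and split it as $v'+v''$, where $v'$ contains the dates up to $T$. At those dates, $R(x)=\bar J_Tv'+\bar Jv''$. Hence
$$m\|v'\|\le\|R(x)\|_T+2\Lambda\|v''\|.$$
Also $\|v''\|\le\beta^{T/2}\|x\|_\infty+\tau_T$, since $x^*\in\mathcal K$. Add the bounds and use $1+2\kappa\le3\kappa$. ∎

## Appendix B: Proofs of Lemmas 3 and 6

*Proof of Lemma 3.* We claim that, for some $\ell$, every $F\in C^\ell(\mathbb R^2)$ supported in a fixed ball satisfies
$$\|F\circ e\|_{\mathcal H}\le C\|F\|_{C^\ell}.\tag{14}$$
The Matérn space of smoothness $\nu$ on $\mathbb R^2$ is the Sobolev space of order $\nu+1$, with an equivalent norm (Wendland, 2004, Corollary 10.13). So (14) holds for any integer $\ell\ge\nu+1$.

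For the network, the tangent kernel is the expected inner product of parameter gradients at initialization. It is the sum of a positive semidefinite kernel and the contribution of the bias coordinates,
$$k_0(h,h')=\tfrac1{24}\,\mathbb P\big(\omega\cdot\bar e(h)>0,\ \omega\cdot\bar e(h')>0\big),\qquad\omega\sim N(0,I_3).$$
It suffices to prove (14) for $k_0$, which we do with $\ell=4$ (compare Bach, 2017).

We have $|\hat F(\xi)|\le C\|F\|_{C^4}(1+|\xi|)^{-4}$. Fourier inversion in polar coordinates gives $F(e)=\int_{S^1}F_u(u\cdot e)\,du$, with $|F_u|+|F_u'|\le C\|F\|_{C^4}$. Multiply $F_u$ by a cutoff equal to one on $[-2,2]$ and supported in $[-3,3]$, and write the product as the integral of its derivative. For $e\in[0,1]^2$ this yields
$$F(e)=\int_{S^1}\int_{-3}^3\chi(u,y)\,\mathbf 1\{u\cdot e>y\}\,dy\,du,\qquad|\chi|\le C\|F\|_{C^4}.$$
The random half-plane $\{\omega\cdot\bar e>0\}$ has parameters $(u,y)$ whose density is bounded below on $S^1\times[-3,3]$. Dividing $\chi$ by this density proves (14).

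Under (5), distinct histories of date $t$ are at least $(n+1)^{-t}$ apart. Other dates differ by more than $(t+2)^{-2}$ in the first coordinate. Applying (14) to bump functions gives $\|\mathbf 1_h\|_{\mathcal H}\le C(n+1)^{\ell t}$ and $\|\mathbf 1_{[t]}\|_{\mathcal H}\le C(t+2)^{2\ell}$. In particular, $k_0$ is itself regular. ∎

*Proof of Lemma 6.* Fix $z$. Let $\chi$ be a smooth cutoff, compactly supported in the given open set and equal to one on an open neighborhood $V$ of $\mathcal C_z$. Every point outside $\mathcal C_z$ lies outside some closed ball that contains $\mathcal C_z$. By compactness, finitely many such balls, with centers $v_i$ and radii $r_i$, have their intersection inside $V$.

Let $\varphi$ be smooth and convex, zero on $(-\infty,0]$, and affine on $[1,\infty)$, with $\varphi'>0$ on $(0,\infty)$. Put
$$\Psi(v)=\sum_i\varphi(|v-v_i|^2-r_i^2).$$
This function is convex, vanishes with its gradient on $\mathcal C_z$, and is quadratic outside a compact set. Its Hessian is uniformly positive definite outside $V$. So $\tilde U=\chi U-b\Psi$, normalized by a constant, satisfies Assumption 1 for large $b$. The plan in the statement is bounded and solves (1) for $\tilde U$, and Lemma 1 identifies it as the optimum. ∎

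## Appendix C: Proof of Theorem 4

In this economy,
$$R_t(x)=(\beta^{-1}+\beta^2)x_t-x_{t-1}-\beta\,\mathbb E_tx_{t+1}-f(z_t)\psi(x_t).\tag{15}$$
Let $b_t=\sum_{j=0}^t\beta^{-2j}\beta^{t-j}$. This sequence is increasing, and $1\le b_t\le(t+1)\beta^{-2t}$. The recursion $\beta u_{t+1}=(\beta^{-1}+\beta^2)u_t-u_{t-1}-F_t$, with $u_{-1}=0$, has the solution
$$u_t=b_tu_0-\beta^{-1}\sum_{j<t}b_{t-1-j}F_j .\tag{16}$$
The hypotheses give
$$n^{p/10}\ge n^2A,\qquad\beta^{-4p}\le n^{1/24},\qquad\beta^{-2}\le n^{1/960}.$$
Put $\rho_T=n^{T/6}$. Constants below do not depend on $T$.

**Step 1: some exact solution has norm at most $\rho_T$.** Fix any $f\in\mathbb F$. Start from $x_0=n^{T/10}$. For $t\le T$, solve $R_t=0$ for $x_{t+1}$, using the same value for every next shock. Set the plan to zero after date $T+1$. Along each history, (16) holds with $F_j=f(z_j)\psi(x_j)$.

Since $\psi(y)\le y^{-p}$ for $y>0$,
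$$\epsilon_T:=\tfrac3{2\beta}(T+1)\,b_T\,\psi(x_0/2)\le CT^2\beta^{-2T}(n^2A)^{-T}.$$
For large $T$, induction on $t$ shows that $|x_t-b_tx_0|\le\epsilon_T\le1$ and $x_t\ge x_0/2$ for all $t\le T+1$. Expand $b_tx_0$ in date indicators and the remainder in history indicators. Regularity gives
$$\|x\|_{\mathcal H}\le D_T\,b_{T+1}\,n^{T/10}+(T+2)(nA)^{T+2}\epsilon_T\le\rho_T$$
for large $T$, because $\frac1{10}+\frac1{960}<\frac16$ and the second term tends to zero.

Comparing with this plan, every solution $\hat x$ of (7) has $\|\hat x\|_{\mathcal H}\le\rho_T$ and $L(\hat x)\le\lambda\rho_T^2$. Since $\lambda\le n^{-2T}$ and $n\beta>1$, for large $T$ we obtain
$$\|\hat x\|_{\mathcal H}\le\rho_T,\qquad \mathbb E|R_t(\hat x)|\le\rho_Tn^{-T/2}\le1\quad(t\le T).\tag{17}$$

**Step 2: a small norm forces a small marginal benefit.** Let $O_T$ be the set of $f\in\mathbb F$ for which no plan satisfies all three of
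$$\|x\|_{\mathcal H}\le\rho_T,\qquad\mathbb E|R_T(x)|\le\rho_Tn^{-T/2},\qquad\mathbb E\psi(x_T)\ge T^3n^{-T/4}.\tag{18}$$
This set is open. Indeed, if $f_i\to f$ and each $f_i$ admits such a plan, a weak limit point of those plans satisfies (18) for $f$.

We show that a dense set of $f$ belongs to $O_T$ for all large $T$. It then follows that $\bigcap_j\bigcup_{T\ge j}O_T$ is a dense $G_\delta$. The argument uses Rademacher averages to separate smooth functions from a kernel ball, an idea also found in E and Wojtowytsch (2021).

First we separate the states $z(h)$. Take distinct histories of dates $t\le t'$, read their shocks backward, and pad both with zeros. They first differ at a lag $j\le t$. By (10), one coordinate of their states differs by at least
$$n^{-2\lfloor j/d\rfloor}\Big(1-\frac n{n^2-1}\Big)\ge\tfrac13n^{-2t/d}.$$
Thus the open balls of radius $\delta_t=\frac16n^{-2t/d}$ around the points $z(h)$, over all histories, are disjoint.

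Let $f_0\in\mathbb F$ take values in a compact subinterval of $(\frac12,\frac32)$. Such functions are dense in $\mathbb F$. Let $\chi$ be a smooth bump supported in the open unit ball, with $\chi(0)=1$. For independent uniform signs $\sigma_h$, set
$$f(z)=f_0(z)+\epsilon\sum_{t\ge0}\ \sum_{h\text{ of date }t}\sigma_h\,\delta_t^{\,r+1}\chi\Big(\frac{z-z(h)}{\delta_t}\Big).$$
The date-$t$ sum has $C^r$ norm $O(\delta_t)$. So, for small $\epsilon>0$, the function $f$ lies in $\mathbb F$ and is as close to $f_0$ as we wish. At date $T$,
$$f(z(h))=f_0(z(h))+\epsilon\,\sigma_h\delta_T^{\,r+1}.$$

Let $R^0$ be the residual (15) with $f_0$ in place of $f$. It does not depend on the signs, and $R_T^0-R_T=\epsilon\,\sigma_h\delta_T^{\,r+1}\psi(x_T)$. Multiply by $\sigma_h$ and average over the $n^T$ histories. For $\|x\|_{\mathcal H}\le\rho_T$, this gives
$$\epsilon\,\delta_T^{\,r+1}\,\mathbb E\psi(x_T)\le\mathbb E|R_T(x)|+Z_T,\qquad Z_T:=\sup_{\|x\|_{\mathcal H}\le\rho_T}\Big|n^{-T}\sum_h\sigma_hR^0_T(x)(h)\Big|.\tag{19}$$

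For any list of $Q$ histories, possibly with repetitions, the reproducing property gives
$$\mathbb E_\sigma\sup_{\|x\|_{\mathcal H}\le\rho}\Big|\frac1Q\sum_i\sigma_ix(h_i)\Big|=\frac\rho Q\,\mathbb E_\sigma\Big\|\sum_i\sigma_ik(h_i,\cdot)\Big\|_{\mathcal H}\le\frac\rho{\sqrt Q}.$$
This bounds the three linear terms of (15), the conditional expectation being an average over $n$ such lists.

For the last term of (15), we use the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). It says that applying $c$-Lipschitz functions vanishing at zero to the coordinates multiplies such an average by at most $2c$. Apply it to $y\mapsto f_0(z(h))(\psi(y)-\psi(0))$. The remaining constant part contributes at most $\frac32n^{-T/2}$. Hence $\mathbb E_\sigma Z_T\le C\rho_Tn^{-T/2}$.

By Markov's inequality and the Borel–Cantelli lemma, almost surely $Z_T\le T^2\rho_Tn^{-T/2}$ for all large $T$. Also $\delta_T^{\,r+1}=6^{-r-1}n^{-T/12}$. So (19) and the first two conditions in (18) imply
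$$\mathbb E\psi(x_T)\le C_\epsilon T^2n^{T(\frac16-\frac12+\frac1{12})}=C_\epsilon T^2n^{-T/4}.$$
For large $T$ this contradicts the third condition, so $f\in O_T$.

**Step 3: the bubble reaches date zero.** Let $f\in O_T$ with $T$ large. By (17), $\mathbb E\psi(\hat x_T)<T^3n^{-T/4}$. Put $X=\beta^{-4T}\le\rho_T$. Then $\psi(X)\ge(3X)^{-p}\ge3^{-p}n^{-T/24}$. Since $\psi$ is decreasing,
$$\mathbb P(\hat x_T\le X)\le3^pT^3n^{-5T/24}.$$
Because $|\hat x_T|\le\rho_T$,
$$\mathbb E\hat x_T\ge X-2\rho_T\,\mathbb P(\hat x_T\le X)\ge X-CT^3n^{-T/24}\ge X-1 .$$

The means $\mathbb E\hat x_t$ obey (16) with $F_j=\mathbb E[f(z_j)\psi(\hat x_j)+R_j(\hat x)]\ge-1$. Hence $\mathbb E\hat x_T\le b_T(\hat x_0+T/\beta)$, and for large $T$,
$$\hat x_0\ge\frac{\beta^{-4T}-1}{(T+1)\beta^{-2T}}-\frac T\beta\ge\beta^{-T}.$$

Finally, let $\lambda=0$. Multiply $R_t(\hat x)=0$ by $\beta^t\hat x_t$, take expectations, and sum over $t<T$. This gives
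$$\beta^T\mathbb E[\hat\mu_T\hat x_T]=\sum_{t\le T}\beta^t\,\mathbb E\big[(\hat x_t-\hat x_{t-1})^2+a\hat x_t^2-f(z_t)\psi(\hat x_t)\hat x_t\big]\ge a\hat x_0^2-\tfrac32|\hat x_0|-C,$$
which tends to infinity. ∎

## Appendix D: Proofs of Theorems 5 and 7

*Descent.* For any bounded increment $\Delta$, Assumption 1 gives
$$\|R(x+\Delta)-R(x)\|_\infty\le3\Lambda\|\Delta\|_\infty,\qquad\|R(x+\Delta)-R(x)-DR(x)\Delta\|_\infty\le2\Lambda'\|\Delta\|_\infty^2 .$$
Write $G=\|\nabla L(x)\|_{\mathcal H}$. Expanding the square yields
$$L(x+\Delta)\le L(x)+\langle\nabla L(x),\Delta\rangle_{\mathcal H}+\big(\tfrac92\Lambda^2+2\Lambda'\sqrt{2L(x)}\big)\|\Delta\|_{\mathcal H}^2,\qquad G^2\le18\Lambda^2L(x).\tag{20}$$
By (13), $L(0)\le\Gamma_0^2/2$. Let $L_j,G_j$ be the values at $x^{(j)}$. The step size in (8) gives, by induction,
$$L_{j+1}\le L_j-\tfrac\eta2G_j^2 .\tag{21}$$
These facts use only that the weights in the loss sum to at most one. They therefore also hold for the loss in Theorem 7.

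*Proof of Theorem 5(i).* Let $B=B(\varepsilon)$ and $x\in\mathcal H$. Take $x^\sharp$ from Lemma 2, and choose $w$ with $\|w\|_{\mathcal H}\le B$ and $\|w-x^\sharp\|\le\varepsilon/(2\Lambda)$. By (4) and $\|DR(x)\|\le2\Lambda$,
$$\langle R(x),DR(x)(x-w)\rangle_T\ge2L-\varepsilon\sqrt{2L}.\tag{22}$$
The left side equals $\langle\nabla L(x),x-w\rangle_{\mathcal H}$. So whenever $L\ge2\varepsilon^2$,
$$\langle\nabla L(x),x\rangle_{\mathcal H}\ge L-BG .$$

Suppose that $L_N\ge2\varepsilon^2$. Then $L_j\ge2\varepsilon^2$ for all $j\le N$. We use $\eta G_j^2\le L_j/2$, then $2BG_j\le L_j/2+2B^2G_j^2/L_j$, and then (21). For $j<N$,
$$\begin{aligned}
\|x^{(j+1)}\|_{\mathcal H}^2-\|x^{(j)}\|_{\mathcal H}^2&\le-\tfrac32\eta L_j+2\eta BG_j\\
&\le-\eta L_j+4B^2\,\frac{L_j-L_{j+1}}{L_j}\\
&\le-\eta L_j+4B^2\log\frac{L_j}{L_{j+1}} .
\end{aligned}$$
Summing over $j$ gives
$$2\eta N\varepsilon^2\le4B^2\log(L_0/L_N)<8B^2\log(\Gamma_0/\varepsilon),$$
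which contradicts the choice of $N$. Therefore $\|R(x^{(N)})\|_T\le2\varepsilon$.

By (21) and the Cauchy–Schwarz inequality,
$$\|x^{(N)}\|_\infty\le\sum_{j<N}\eta G_j\le\sqrt{2\eta NL_0}\le\Gamma_0\sqrt{\eta N}.$$
Now apply (3). ∎

*Proof of Theorem 5(ii).* Since $x^*\in\mathcal K$, some $w$ has $\|w\|_{\mathcal H}\le B$ and $L(w)\le\varepsilon^2/2$. Comparing a minimizer $\hat x$ with $w$ gives $2L(\hat x)\le3\varepsilon^2$. Comparing it with zero gives $\|\hat x\|_{\mathcal H}^2\le\Gamma_0^2/(2\lambda)$. Apply (3). ∎

*Proof of Theorem 5(iii).* Truncate $v\in\mathcal K$ at the first date $l$ with $\tau_l\le\varepsilon/(2\Lambda)$. Then $l=O(\log(2+1/\varepsilon))$. If $\pi$ is the smallest shock probability, the truncation has $\mathcal H$ norm at most
$$\sum_{t\le l}A^{t+1}\pi^{-t}\,\mathbb E|v_t|\le\sum_{t\le l}\frac{A^{t+1}\pi^{-t}c_t}{\sqrt{(1-\beta)\beta^t}} .$$
This is at most exponential in $l$, and hence polynomial in $1/\varepsilon$. ∎

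*Proof of Theorem 7.* We use the path-length argument for a Polyak–Łojasiewicz inequality, as in Oymak and Soltanolkotabi (2019). At any $x$, let $v=J_T^{-1}R(x)$ at dates up to $T$, and $v=0$ afterwards. Since $n=1$, (12) gives
$$|v_t|\le\frac1m\sum_{s\le T}q^{|t-s|}\beta^{(s-t)/2}|R_s|\le\frac{T+1}m\Big(\frac\vartheta{\sqrt\beta}\Big)^T\sqrt{2L}.$$
Hence $\|v\|_{\mathcal H}\le P_T\sqrt{2L}$, where $P_T=D_T(T+1)(\vartheta/\sqrt\beta)^T/m$. Because $\langle\nabla L(x),v\rangle_{\mathcal H}=2L$, we have $G\ge\sqrt{2L}/P_T$.

By (21), $L_j\to0$ geometrically and
$$\eta G_j\le2P_T\big(\sqrt{2L_j}-\sqrt{2L_{j+1}}\big).$$
The iterates therefore converge to an exact solution of norm at most $2P_T\Gamma_0$. Apply (3), using $D_T\ge1$. ∎

## Appendix E: Proof of Theorem 8

Here $C$ depends only on the model constants. Let $\theta$ be the displacement of all parameters from initialization, and let $x_\theta$ be the network's plan. Let $\phi(h)$ be the parameter gradient of one scalar network at initialization. Let $x^\circ_\theta$ be the linearized plan, whose $i$-th coordinate is $\phi(h)\cdot\theta^{(i)}$. Write $L(\theta)=L(x_\theta^\circ)$ and $G=|\nabla L(\theta)|$.

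**Step 1: the network stays close to its linearization.** This is the standard wide-network argument (Jacot, Gabriel, and Hongler, 2018; Du et al., 2019). Let $\rho\ge1$ and $0<\delta\le1$. For some $W\ge\rho^2\delta^{-6}$ that is polynomial in $\rho,1/\delta,1/\zeta$, the following hold with probability at least $1-\zeta$.

1. The average of $|\omega_i|^2$ is at most $7$, so $|\phi(h)|\le1$ for all $h$.
2. The empirical version of $k_0$ is uniformly within $\delta^2$ of $k_0$.
3. For every unit vector $u$, at most $2\delta^2W$ neurons have $|\omega_i\cdot u|\le\delta^2$.

The first follows from Chebyshev's inequality. The others follow from the Vapnik–Chervonenkis inequality: over a class of sets of fixed VC dimension, frequencies from $W/2$ samples deviate uniformly by $O(\sqrt{\log(W/\zeta)/W})$ with probability at least $1-\zeta/3$. We apply it to intersections of two half-spaces in $\mathbb R^3$. From now on we condition on these events.

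Let $|\theta|\le\rho$. In each network, at most $\rho^2/\delta^4$ neurons move by more than $\delta^2$. So at any history, at most $3\delta^2W$ neurons change activation. The squared change in that network's gradient is then at most $(\rho^2+3\delta^2W)/(4W)\le\delta^2$. Integrating along a segment gives
$$\sup_h\|D_\theta x_\theta(h)-D_\theta x^\circ_\theta(h)\|\le\delta,\qquad\|x_\theta-x_\theta^\circ\|_\infty\le\delta\rho .$$
The stochastic gradient of the linearized plan is unbiased for $\nabla L(\theta)$. By Assumption 1, the network's stochastic gradient $\hat g$ therefore satisfies
$$|\hat g|\le C\rho,\qquad|\mathbb E[\hat g\mid\theta]-\nabla L(\theta)|\le C\delta\rho^2 .\tag{23}$$

**Step 2: the comparison inequality.** Let $B=B(\varepsilon)$ for the regular kernel $k_0$. It is polynomial in $1/\varepsilon$ by Theorem 5(iii). At $x=x^\circ_\theta$, write
$$\langle R(x),DR(x)v\rangle_T=\sum_h\nu(h)\cdot v(h),\qquad\text{where}\quad\sum_h|\nu(h)|\le3\Lambda\sqrt{2L}.$$
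The bias coordinates of $\nabla L(\theta)$ and event 2 give
$$\sum_{h,h'}k_0(h,h')\,\nu(h)\cdot\nu(h')\le G^2+18\Lambda^2\delta^2L .$$
So the plan $w$ in (22) satisfies $|\sum_h\nu(h)\cdot w(h)|\le B(G+3\Lambda\delta\sqrt{2L})$. Inequality (22) holds for any bounded plan $x$, and $\sum_h\nu(h)\cdot x_\theta^\circ(h)=\nabla L(\theta)\cdot\theta$. If $3\Lambda B\delta\le\varepsilon$, it follows that
$$\nabla L(\theta)\cdot\theta\ge2L-2\varepsilon\sqrt{2L}-BG\ge L-2\varepsilon^2-BG .\tag{24}$$

**Step 3: a Lyapunov function.** Define
$$\Phi(\theta)=|\theta|^2+2B^2\log\big(1+L(\theta)/\varepsilon^2\big),\qquad\bar\Phi=1+2B^2\log(1+\Gamma_0^2/\varepsilon^2)\ge\Phi(0).$$
By (24),
$$\nabla\Phi\cdot\nabla L\ge2L-4\varepsilon^2-2BG+\frac{2B^2G^2}{L+\varepsilon^2}\ge L-5\varepsilon^2 .$$

For $|\theta|\le\rho$, we have $|\nabla\Phi|\le2\rho+CB^2/\varepsilon$. Since $|\phi|\le1$, (20) holds in the parameter norm. Together with concavity of the logarithm, it gives
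$$\Phi(\theta+\Delta)\le\Phi(\theta)+\nabla\Phi(\theta)\cdot\Delta+CB^2\rho\,\varepsilon^{-2}|\Delta|^2 .$$
Combining these bounds with (23), whenever $|\theta_j|\le\rho$,
$$\mathbb E[\Phi(\theta_{j+1})\mid\theta_j]\le\Phi(\theta_j)-\eta\big(L(\theta_j)-5\varepsilon^2\big)+C\eta(\delta+\eta)B^2\rho^3\varepsilon^{-2}.$$

Now choose, in this order,
$$\rho^2=\frac{13\bar\Phi}\zeta,\qquad\delta=\eta=\frac{c\,\varepsilon^4}{B^2\rho^3},\qquad N=\Big\lceil\frac{\bar\Phi}{\eta\varepsilon^2}\Big\rceil .$$
Take the constant $c$ small enough that the last term above is at most $\eta\varepsilon^2$, and that $3\Lambda B\delta\le\varepsilon$ and $\delta\rho\le\varepsilon$. Let $S$ be the first index with $|\theta_S|>\rho$. Summing up to $N\wedge S$ gives
$$\mathbb E\,\Phi(\theta_{N\wedge S})+\eta\,\mathbb E\sum_{j<N\wedge S}L(\theta_j)\le\bar\Phi+6\eta N\varepsilon^2\le13\bar\Phi .$$
Thus $\mathbb P(S\le N)\le\zeta$. A uniformly drawn index $j<N$ also satisfies $\mathbb E[L(\theta_j)\mathbf 1\{j<S\}]\le13\varepsilon^2$.

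With total probability at least $1-3\zeta$, we therefore have $|\theta_j|\le\rho$ and $L(\theta_j)\le13\varepsilon^2/\zeta$. Applying (3) to the linearized plan,
$$\|x_{\theta_j}-x^*\|\le\varepsilon+\frac\varepsilon m\sqrt{26/\zeta}+3\kappa\big(\rho\beta^{T/2}+\tau_T\big).$$
The quantities $\rho,W,N$ are polynomial in $1/(\varepsilon\zeta)$ and do not depend on $T$. The last term is at most $\varepsilon$ once $T\ge C\log(1/(\varepsilon\zeta))$. Replacing $\zeta$ by $\zeta/3$, and $\varepsilon$ by a small constant times $\varepsilon\sqrt\zeta$, completes the proof. ∎

## References

Azinovic, M., L. Gaegauf, and S. Scheidegger (2022). Deep equilibrium nets. *International Economic Review* 63.

Azinovic-Yang, M., and J. Žemlička (2025). Deep learning in the sequence space. Working paper.

Bacchetta, M., T. Ehring, and B. Haasdonk (2026). On symmetric kernel collocation for nonlinear PDEs. arXiv:2607.06276.

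Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research* 18.

Batlle, P., Y. Chen, B. Hosseini, H. Owhadi, and A. M. Stuart (2023). Error analysis of kernel/GP methods for nonlinear and parametric PDEs. arXiv:2305.04962.

Demko, S., W. F. Moss, and P. W. Smith (1984). Decay rates for inverses of band matrices. *Mathematics of Computation* 43.

Du, S. S., X. Zhai, B. Póczos, and A. Singh (2019). Gradient descent provably optimizes over-parameterized neural networks. *ICLR*.

E, W., and S. Wojtowytsch (2021). Kolmogorov width decay and poor approximators in machine learning. *Research in the Mathematical Sciences* 8.

Ebrahimi Kahou, M., J. Fernández-Villaverde, S. Gómez-Cardona, J. Perla, and J. Rosa (2024). Spooky boundaries at a distance. Working paper.

Ebrahimi Kahou, M., J. Perla, and G. Pleiss (2024). Solving models of economic dynamics with ridgeless kernel regressions. arXiv:2406.01898. First version, with J. Yu: How inductive bias in machine learning aligns with optimality in economic dynamics.

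Hanke, M., A. Neubauer, and O. Scherzer (1995). A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numerische Mathematik* 72.

Jacot, A., F. Gabriel, and C. Hongler (2018). Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*.

Kang, E. H., H. Yoganarasimhan, and L. Jain (2025). An empirical risk minimization approach for offline inverse RL and dynamic discrete choice model. arXiv:2502.14131.

Ledoux, M., and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Maliar, L., S. Maliar, and P. Winant (2021). Deep learning for solving dynamic economic models. *Journal of Monetary Economics* 122.

Oymak, S., and M. Soltanolkotabi (2019). Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*.

Santos, M. S. (2000). Accuracy of numerical solutions using the Euler equation residuals. *Econometrica* 68.

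Scheidegger, S., and O. Surbek (2026). Kritik der Neuronalen Vernunft: Pathologies and remedies in deep learning for dynamic economic models. arXiv:2612.39990.

Sirignano, J., K. Spiliopoulos, and S. Cohen (2026). Global convergence of DGM and PINN algorithms for solving nonlinear PDEs. arXiv:2607.24726.

Wendland, H. (2004). *Scattered Data Approximation*. Cambridge University Press.

Yan, M. (2014). Extension of convex function. *Journal of Convex Analysis* 21.
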